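\documentclass[12pt]{article}
\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{titlesec}

\titleformat{\section}{\large\bfseries}{\thesection}{1em}{}

\title{\textbf{A Direct Proof of the Singular Value Perturbation Bounds for Concatenated Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\maketitle

\begin{abstract}
When several matrices are placed side by side and each is perturbed, how far can the singular values of the whole move? Shamrai answered this question by estimating the difference of two Gram matrices and applying Weyl's inequality. We give a proof that consists of choosing one unit vector and applying the Cauchy--Schwarz inequality. The only matrix theorem it uses is the existence of the singular value decomposition. The proof also lowers the coefficient of the first-order term from $2$ to $1$, which is optimal for the nonzero singular values.
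\end{abstract}

\section{Introduction}

A \emph{concatenated matrix} is a row of blocks of equal height. Its truncated singular value decomposition (SVD) represents all the blocks in one basis, and its singular values determine the error of that representation. For joint compression it is therefore useful to know how these values respond to errors in the individual blocks~\cite{Shamrai2025,Shamrai2026}.

\paragraph{Problem statement.}
Let $A_j,E_j\in\mathbb{R}^{m\times n}$ for $j=1,\dots,k$, and put
\begin{equation}\label{eq:setting}
M=[A_1,\dots,A_k],\qquad E=[E_1,\dots,E_k],\qquad \widetilde M=M+E,\qquad r=\operatorname{rank}(M).
\end{equation}
With $\delta=\sum_{j=1}^k\bigl(2\|A_j\|_2\|E_j\|_2+\|E_j\|_2^2\bigr)$, the main theorem of Shamrai~\cite[Theorem~2]{Shamrai2025} states that
\begin{equation}\label{eq:shamrai}
\begin{aligned}
|\sigma_i(\widetilde M)-\sigma_i(M)|&\le \delta/\sigma_i(M), && 1\le i\le r,\\
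\sigma_i(\widetilde M)&\le\sqrt{\delta}, && r<i\le\min(m,kn).
\end{aligned}
\end{equation}
\emph{Can both bounds be read directly from the SVD, without a prior perturbation theorem?}

The only earlier proof we know is the original one. It passes to the eigenvalues of the Gram matrices, expands and bounds $\widetilde M\widetilde M^T-MM^T$, applies Weyl's inequality~\cite{Weyl1912}, and returns from squared singular values to singular values. The classical estimate $|\sigma_i(\widetilde M)-\sigma_i(M)|\le\|E\|_2$ (see~\cite{StewartSun1990}) is not a substitute. It implies, and improves, the second line of~\eqref{eq:shamrai}, but it does not imply the first. For scalar blocks with $M=[1,0]$ and $E=[0,\epsilon]$, it gives $\epsilon$ where~\eqref{eq:shamrai} gives $\epsilon^2$. Quadratic bounds for this special situation, in which a zero block is filled in, appear in Li and Li~\cite{LiLi2005}.

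Our vector is chosen by a classical dimension count, the one that underlies the Courant--Fischer, Weyl and Cauchy interlacing theorems~\cite{Ikebe1987,Parlett1998}. The textbook proof of the Fan--Hoffman inequality also combines this count with Cauchy--Schwarz; see~\cite{FanHoffman1955} and~\cite[Section~III.5]{Bhatia1997}. What we add is the choice of the quantity to estimate. If $s\ge t$ are the two singular values being compared, we bound $s(s-t)$ in place of $s^2-t^2$. This product is controlled by one inner product, and both lines of~\eqref{eq:shamrai} can be read from it.

\paragraph{Notation.}
Singular values are listed in nonincreasing order and padded with zeros. The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ denotes both its norm and the induced matrix norm.

\vspace{0.5cm}

The paper contains the following results.
\begin{itemize}
\item \textbf{An estimate from one vector.} Section~\ref{sec:bound} bounds the product $s(s-t)$ by a sum with one term per block.
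\item \textbf{The blockwise bounds.} Section~\ref{sec:main} deduces~\eqref{eq:shamrai}, with the coefficient $2$ in $\delta$ replaced by $1$ and with no additional hypothesis.
\item \textbf{Two consequences.} The same section recovers Weyl's inequality as a corollary and finds the optimal coefficients in the first line of~\eqref{eq:shamrai}. The main proof uses neither result.
\end{itemize}

\section{Preliminaries}

Let $Z=U\Sigma V^T$ be a full SVD of a real matrix with $m$ rows. The columns $u_1(Z),\dots,u_m(Z)$ of $U$ form an orthonormal basis of $\mathbb{R}^m$, and
\begin{equation}\label{eq:svd}
\|Z^Tx\|_2^2=\|\Sigma^TU^Tx\|_2^2=\sum_{l=1}^m\sigma_l(Z)^2\,\langle u_l(Z),x\rangle^2 .
\end{equation}
When $x$ is a unit vector, the right-hand side is a weighted average of the numbers $\sigma_l(Z)^2$.

\section{The Basic Estimate}
\label{sec:bound}

\begin{lemma}\label{l:main}
In the setting~\eqref{eq:setting}, fix $1\le i\le\min(m,kn)$. Let $X=[X_1,\dots,X_k]$ and $Y$ be the matrices $M$ and $\widetilde M$, taken in an order for which $\sigma_i(X)\ge\sigma_i(Y)$. Then
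\begin{equation}\label{eq:key}
\sigma_i(X)\bigl(\sigma_i(X)-\sigma_i(Y)\bigr)\le\sum_{j=1}^k\|X_j\|_2\|E_j\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose a unit vector $x\in\mathbb{R}^m$ orthogonal to the $m-1$ vectors
\[
u_1(Y),\dots,u_{i-1}(Y),\quad u_{i+1}(X),\dots,u_m(X),
\]
and put $p=X^Tx$, $q=Y^Tx$. By~\eqref{eq:svd}, $\|p\|_2\ge\sigma_i(X)\ge\sigma_i(Y)\ge\|q\|_2$. Since $p-q=\pm E^Tx$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sigma_i(X)\bigl(\sigma_i(X)-\sigma_i(Y)\bigr)
&\le\|p\|_2\bigl(\|p\|_2-\|q\|_2\bigr)\le\langle p,\,p-q\rangle\\
&=\pm\sum_{j=1}^k\langle X_j^Tx,\,E_j^Tx\rangle
\le\sum_{j=1}^k\|X_j\|_2\|E_j\|_2 .\qedhere
\end{align*}
\end{proof}

\section{Main Result}
\label{sec:main}

\begin{theorem}[Blockwise Perturbation of Singular Values]\label{t:main}
In the setting~\eqref{eq:setting}, let
\[
\Delta=\sum_{j=1}^k\bigl(\|A_j\|_2\|E_j\|_2+\|E_j\|_2^2\bigr).
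\]
\begin{itemize}
\item If $1\le i\le r$, then $|\sigma_i(\widetilde M)-\sigma_i(M)|\le\Delta/\sigma_i(M)$.
\item If $r<i\le\min(m,kn)$, then $\sigma_i(\widetilde M)\le\sqrt{\Delta}$.
\end{itemize}
In particular, since $\Delta\le\delta$, both bounds in~\eqref{eq:shamrai} hold.
\end{theorem}

\begin{proof}
The block $X_j$ is $A_j$ or $A_j+E_j$, so the right-hand side of~\eqref{eq:key} is at most $\Delta$. The left-hand side is always at least $\sigma_i(M)\,|\sigma_i(\widetilde M)-\sigma_i(M)|$, and it equals $\sigma_i(\widetilde M)^2$ when $\sigma_i(M)=0$.
\end{proof}

This completes the proof of Shamrai's theorem. The classical inequality on which the original proof rests is now a limiting case of the result.

\begin{corollary}[Weyl's Inequality~\cite{Weyl1912}]\label{c:weyl}
Let $S,T\in\mathbb{R}^{m\times m}$ be symmetric, with eigenvalues in nonincreasing order. Then $|\lambda_i(T)-\lambda_i(S)|\le\|T-S\|_2$ for every $i$.
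\end{corollary}

\begin{proof}
Take $k=1$, $M=cI+S$ and $\widetilde M=cI+T$. For large $c$ both matrices are positive definite, so their singular values are their eigenvalues. Theorem~\ref{t:main} gives
\[
|\lambda_i(T)-\lambda_i(S)|\le\frac{c+\lambda_1(S)+\|T-S\|_2}{c+\lambda_i(S)}\,\|T-S\|_2 .
\]
Let $c\to\infty$.
\end{proof}

The same vector $x$ also shows that the first bound in~\eqref{eq:shamrai} can be halved. For a singular value that increases, this is implicit in the proof in~\cite{Shamrai2025}. Lemma~\ref{l:main} supplies the case of a decrease.

\begin{corollary}[Optimal Coefficients]\label{c:sharp}
The inequality
\[
|\sigma_i(\widetilde M)-\sigma_i(M)|\le\frac{1}{\sigma_i(M)}\sum_{j=1}^k\bigl(\alpha\|A_j\|_2\|E_j\|_2+\beta\|E_j\|_2^2\bigr),\qquad 1\le i\le r,
\]
holds in every instance of~\eqref{eq:setting} if and only if $\alpha\ge1$ and $\beta\ge\frac12$.
\end{corollary}

\begin{proof}
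Let $\alpha\ge1$ and $\beta\ge\frac12$. If $X=M$ in Lemma~\ref{l:main}, the inequality follows from~\eqref{eq:key}. If $X=\widetilde M$, then $q=M^Tx$ and $p=q+E^Tx$, so
\begin{align*}
2\sigma_i(M)\bigl(\sigma_i(\widetilde M)-\sigma_i(M)\bigr)
&\le\sigma_i(\widetilde M)^2-\sigma_i(M)^2\le\|p\|_2^2-\|q\|_2^2\\
&=\sum_{j=1}^k\bigl(2\langle A_j^Tx,E_j^Tx\rangle+\|E_j^Tx\|_2^2\bigr)\le\delta,
\end{align*}
and the inequality follows on dividing by $2\sigma_i(M)$.

For the converse, take scalar blocks and let $\epsilon\to0^+$. The pair $M=[1]$, $E=[\epsilon]$ requires $\epsilon\le\alpha\epsilon+\beta\epsilon^2$, so $\alpha\ge1$. The pair $M=[1,0]$, $E=[0,\epsilon]$ requires $\sqrt{1+\epsilon^2}-1\le\beta\epsilon^2$, so $\beta\ge\frac12$.
\end{proof}

\section{Conclusion}

The whole proof of~\eqref{eq:shamrai} consists of the identity~\eqref{eq:svd}, Lemma~\ref{l:main}, and the two sentences that prove Theorem~\ref{t:main}. The appropriate comparison is with the argument of~\cite{Shamrai2025} after its unused analysis of $M^TM$ has been deleted. That argument is already short, and the present one simplifies it in three ways.
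\begin{itemize}
\item It quotes no eigenvalue perturbation theorem and no minimax principle. Their role is played by one use of the fact that $m-1$ vectors cannot span $\mathbb{R}^m$.
\item It forms no Gram matrices. One scalar product per block replaces the expansion and estimation of $A_jE_j^T+E_jA_j^T+E_jE_j^T$.
\item It has no difference of squares to factor, because the left-hand side of~\eqref{eq:key} already contains the difference of the singular values.
\end{itemize}

\end{document}
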